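# GLOBAL SUFFICIENCY OF FIRST-ORDER CONDITIONS AND MULTIPLICITY OF OPTIMAL CONTROLS FOR BILINEAR SYSTEMS IN INFINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems for bilinear evolution systems in a compact Gelfand triple, with control values in a bounded convex set, full observation of the state, and time-dependent targets. The set of trajectories is convex exactly when the control operator satisfies an additivity condition on reachable states. If this condition fails arbitrarily soon for the system restarted from some reachable state, then, for every Tikhonov weight and every $N$, some target has at least $N$ optimal trajectories. Under a quantitative strengthening of the condition, and for small weights, the first-order condition characterizes global optimality for every target. For unforced systems with finitely many actuators that are independent at all reachable states, these two cases are exhaustive, and an algebraic criterion separates them. For a coupled reaction–diffusion system, the number of optimal trajectories is unbounded if the controlled component can change sign in space. For nonnegative initial data whose controlled component is bounded away from zero, and for positive weights below an explicit threshold, there is exactly one stationary control.

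**Keywords.** Bilinear control; Global optimality; Multiplicity of solutions; Optimality conditions.

**2020 Mathematics Subject Classification.** 49K27, 49J20, 49K40, 55M20.

## 1. Introduction

Growth rates, conductances, and heat transfer coefficients enter evolution equations as factors of the state. When they serve as controls, a solution of the optimality system need not be optimal. The usual remedy is a second-order condition, which has to be assumed and which compares a control only with its neighbors. This paper addresses the global question behind such conditions: for which bilinear systems does the optimality system determine the optimum, and what happens for the others?

We use the framework of El Mezegueldy [12]. Let $V\hookrightarrow Y\hookrightarrow V^*$ be a Gelfand triple of real separable Hilbert spaces with compact embeddings, and consider

$$\dot y(t)=Ay(t)+B(u(t),y(t))+f(t),\quad t\in(0,T),\qquad y(0)=y_0\in Y. \tag{1.1}$$

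Here $A:V\to V^*$ is bounded with $-A$ coercive, $B:U\times Y\to Y$ is bounded and bilinear, $f\in L^2(0,T;V^*)$, and the Banach space $U$ embeds continuously in a Hilbert space $H$. Among controls with values in a bounded convex set $K$, we minimize

$$J(u)=\frac a2\|y_u(T)-y_T\|_Y^2+\frac b2\int_0^T\|y_u-y_d\|_Y^2\,dt+\frac r2\int_0^T\|u\|_H^2\,dt. \tag{P}$$

Throughout, $a\ge0$, $b>0$, $r\ge0$, and $y_T\in Y$ are arbitrary. By a *target* we mean a function $y_d\in L^2(0,T;Y)$.

Our results are as follows. First, the trajectories of (1.1) form a convex set if and only if

$$B(K,y)+B(K,y')=B(K,y+y') \tag{1.2}$$

whenever $y$ and $y'$ are reachable at the same time. Without (1.2), there are, for every $r$, targets with stationary controls whose cost exceeds the minimum by any prescribed amount (Theorem 3.1). Second, under a quantitative form of (1.2), and for $r$ below a threshold independent of the target, every stationary control is a global minimizer, with quadratic growth on the whole admissible set (Theorem 4.1).

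The third result is the main one. Suppose that, for the system restarted from some reachable state, (1.2) fails at arbitrarily early times. Then for every $r\ge0$ and every $N$ there is a target with at least $N$ globally optimal trajectories (Theorem 5.1). Thus a system either has a convex set of trajectories on short horizons, or has unboundedly many optimal trajectories on every horizon. No Tikhonov weight, however large, bounds their number.

These results give complete alternatives in two cases. For $f=0$ and finitely many actuators that are independent at all reachable states, either the stationary control is unique for all targets and all small $r$, or the number of optimal controls is unbounded for all $r$ (Theorem 6.1). For the population model of [12], with any initial state, either the unregularized problem has one optimal trajectory for each target, or their number is unbounded for all $r$ (Theorem 7.1). For uniformly positive initial populations and $r>0$ below an explicit threshold, that model has exactly one stationary control (Theorem 7.2).

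Second-order theory for such problems is developed in [3, 6, 8, 12] and is local. The global results known to us restrict the data. They require a small adjoint state [1], a nearly attainable target [9], or a weight that is large relative to the data [13]. On the negative side, Pighin [18] constructed semilinear elliptic problems with two minimizers. Christof and Hafemeyer [10] obtained two minimizers for every non-affine control-to-state map with weakly closed graph, by varying a desired control as well as the target; see also [21]. Their argument rests on the convexity of Chebyshev sets. That method gives two solutions, and part (1) of Theorem 5.1 is a variant of its fixed point form [20]. To obtain arbitrarily many, we combine causality with a fixed point lemma for finite-valued maps.

Removing a bilinearity by taking the product of control and state as the unknown is an old idea. It appears for Markov decision problems [16], for inputs of rank one [7], and for design problems with prescribed signs [2]. The convexity of the unregularized positive case is an instance of it. What we add on this side is the converse, and the treatment of the Tikhonov term, which is not convex in the new unknown.

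Section 2 collects the properties of the state equation, and Section 3 characterizes convexity. Sections 4 and 5 prove global sufficiency and multiplicity. Section 6 treats finitely many controls, Section 7 treats the population model, and Section 8 concludes.

## 2. The State Equation and the First-Order Condition

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $Y$. We set $\mathcal Y=L^2(0,T;Y)$ and denote the norm of $L^2(0,T;H)$ by $\|\cdot\|_2$. Coercivity means that $\langle-Ay,y\rangle_*\ge\alpha\|y\|_V^2-\lambda\|y\|^2$ with $\alpha>0$ and $\lambda\ge0$. The following assumption holds throughout.

**Assumption 2.1.** The space $H$ is separable. The set $K\subset U$ is nonempty, convex, bounded in $U$, and closed in $H$. For each $y\in Y$, the map $\kappa\mapsto B(\kappa,y)$ is continuous from $(K,\|\cdot\|_H)$ to $Y$.

The admissible set $U_{\rm ad}=\{u\in L^2(0,T;H):u(t)\in K\text{ a.e.}\}$ is convex and weakly compact. We put

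$$\mathcal R=\{y_u:u\in U_{\rm ad}\},\qquad R_t=\{y(t):y\in\mathcal R\}.$$

**Proposition 2.1.** *Each $u\in U_{\rm ad}$ has a unique state in $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V^*)$. There are constants $\omega,C$ such that, for $u,u'\in U_{\rm ad}$ and $s\le t$, the difference $w=y_u-y_{u'}$ satisfies*

$$\|w(t)\|\le e^{\omega(t-s)}\Big(\|w(s)\|+C\,\big|\{\tau\in(s,t):u(\tau)\ne u'(\tau)\}\big|\Big). \tag{2.1}$$

*The map $u\mapsto y_u$ is continuous from the weak topology of $U_{\rm ad}$ to $C([0,T];Y)$. In particular, $\mathcal R$ is compact and* (P) *has a solution.*

*Proof.* The operators $B(u(t),\cdot)$ are uniformly bounded and strongly measurable. Linear parabolic theory therefore gives a unique state, bounded in $W(0,T)$ independently of $u$. Testing the equation for $w$ with $w$ gives

$$\frac12\frac{d}{dt}\|w\|^2+\alpha\|w\|_V^2\le\omega\|w\|^2+\|B(u-u',y_{u'})\|\,\|w\|, \tag{2.2}$$

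and (2.1) follows.

Let $u_n\rightharpoonup u$. Along a subsequence, $y_{u_n}\to y$ weakly in $W(0,T)$ and strongly in $\mathcal Y$. For $p\in\mathcal Y$, the function $u'\mapsto\langle B(u',y),p\rangle_{\mathcal Y}$ is affine and continuous on $U_{\rm ad}$, hence weakly continuous. Thus $B(u_n,y_{u_n})\rightharpoonup B(u,y)$ and $y=y_u$. Integrating (2.2) turns convergence in $\mathcal Y$ into uniform convergence. Hence $J$ is weakly lower semicontinuous. □

The adjoint state $\bar\phi$ of a control $\bar u$ with state $\bar y$ solves

$$-\dot{\bar\phi}=A^*\bar\phi+B(\bar u,\cdot)^*\bar\phi+b(\bar y-y_d),\qquad\bar\phi(T)=a(\bar y(T)-y_T).$$

**Lemma 2.1.** *Let $u,\bar u\in U_{\rm ad}$, $v=u-\bar u$, and $w=y_u-\bar y$. Then*

$$J(u)-J(\bar u)=\int_0^T\big[\langle B(v,y_u),\bar\phi\rangle+r\langle\bar u,v\rangle_H\big]dt+\frac a2\|w(T)\|^2+\frac b2\|w\|_{\mathcal Y}^2+\frac r2\|v\|_2^2. \tag{2.3}$$

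*Proof.* Expand the squares, test $\dot w=Aw+B(\bar u,w)+B(v,y_u)$ with $\bar\phi$, and integrate by parts. □

We call $\bar u$ *stationary* if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in U_{\rm ad}$. Every local minimizer is stationary. By (2.3) and the separability of $K$, stationarity means that, for a.e. $t$,

$$\langle B(\kappa-\bar u(t),\bar y(t)),\bar\phi(t)\rangle+r\langle\bar u(t),\kappa-\bar u(t)\rangle_H\ge0\qquad\forall\kappa\in K. \tag{2.4}$$

Let $J_0$ be the cost for the target $0$. Then

$$J(u)=J_0(u)-b\langle y_d,y_u\rangle_{\mathcal Y}+\tfrac b2\|y_d\|_{\mathcal Y}^2. \tag{2.5}$$

We fix $C_0$ and $\rho>0$ such that $0\le J_0(u)\le C_0$ and $\|y_u\|_{\mathcal Y}\le\rho$ on $U_{\rm ad}$.

## 3. Convexity of the Set of Trajectories

The set $B(K,y)$ is convex and weakly compact. Its support function

$$h(y,p)=\max_{\kappa\in K}\langle B(\kappa,y),p\rangle$$

is continuous and sublinear in $y$.

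**Definition 3.1.** Two states $y,y'$ are *compatible* if they satisfy (1.2), that is, if $h(y+y',p)=h(y,p)+h(y',p)$ for all $p\in Y$. The system is *coherent* if, for each $t\in[0,T)$, any two states in $R_t$ are compatible.

**Theorem 3.1.** *The set $\mathcal R$ is convex if and only if the system is coherent.*

1. *If the system is coherent and $r=0$, every target has exactly one optimal trajectory.*
2. *If it is not coherent, then for every $r\ge0$ and $\Gamma>0$ there is a target with a stationary control $\bar u$ such that $J(\bar u)\ge\min J+\Gamma$.*

*Proof.* Let $\mathcal R$ be convex. Take $t<T$, two states in $R_t$, and $\kappa,\kappa'\in K$. Continue the states with the constant controls $\kappa,\kappa'$, obtaining trajectories $y,y'$. Their midpoint is the state of some control $u$. For a.e. $s>t$, it follows that

$$\langle B(\kappa,y(s))+B(\kappa',y'(s)),p\rangle=\langle B(u(s),y(s)+y'(s)),p\rangle\le h(y(s)+y'(s),p).$$

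Letting $s\downarrow t$ and maximizing over $\kappa,\kappa'$ proves compatibility.

Conversely, let the system be coherent. The midpoint $z=\frac12(y_u+y_{u'})$ solves $\dot z=Az+g+f$, where $g=\frac12[B(u,y_u)+B(u',y_{u'})]$. By coherence, $g(t)\in B(K,z(t))$ a.e. The set $\{B(u'',z):u''\in U_{\rm ad}\}$ is convex and weakly compact in $\mathcal Y$. Its support function is $p\mapsto\int_0^Th(z,p)\,dt$, as one sees by selecting at each time the first nearly maximizing element of a dense sequence in $K$. By separation, this set contains $g$, so $z\in\mathcal R$. Since $\mathcal R$ is closed, it is convex.

For $r=0$, the cost is a strictly convex function of the trajectory, which gives (1).

For (2), choose $u^\pm$ such that the midpoint $z$ of their states has distance $d>0$ from $\mathcal R$ in $\mathcal Y$. Let $\bar u$ minimize $J_0(u)+\frac\Lambda2\|y_u-z\|_{\mathcal Y}^2$. By (2.5), it is stationary for the target $y_d=\Lambda(z-\bar y)/b$. Moreover,

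$$\tfrac12\big(J(u^+)+J(u^-)\big)-J(\bar u)\le C_0-\Lambda\|z-\bar y\|_{\mathcal Y}^2\le C_0-\Lambda d^2.$$

It suffices to take $\Lambda$ large. □

## 4. Global Sufficiency of the First-Order Condition

Formula (2.3) contains the state of the competitor, whereas (2.4) contains that of the candidate. The next assumption allows us to pass from one to the other.

**Assumption 4.1.** There is $L\ge0$ with the following property. For a.e. $t$, all $\bar y,y\in R_t$, and all $\bar\kappa,\kappa\in K$, with $v=\kappa-\bar\kappa$, there exists $\tilde v\in\mathbb R_+(K-\bar\kappa)$ such that

1. $B(\tilde v,\bar y)=B(v,y)$;
2. $|\langle\bar\kappa,\tilde v-v\rangle_H|\le L\|v\|_H\|y-\bar y\|$.

**Theorem 4.1.** *Let Assumption 4.1 hold, and suppose that $q:=L\sqrt{r/b}<1$. Then, for every target, each stationary control $\bar u$ satisfies*

$$J(u)\ge J(\bar u)+\frac{1-q}2\Big(b\|y_u-\bar y\|_{\mathcal Y}^2+r\|u-\bar u\|_2^2\Big)\qquad\forall u\in U_{\rm ad}. \tag{4.1}$$

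*Thus* (2.4) *is necessary and sufficient for global optimality, and it has exactly one solution if $r>0$. For $r=0$, only part* (1) *of the assumption is needed, and $q=0$.*

*Proof.* Use the notation of Lemma 2.1. At a.e. time, Assumption 4.1 and (2.4) give

$$\langle B(v,y_u),\bar\phi\rangle+r\langle\bar u,v\rangle_H=\big[\langle B(\tilde v,\bar y),\bar\phi\rangle+r\langle\bar u,\tilde v\rangle_H\big]-r\langle\bar u,\tilde v-v\rangle_H\ge-rL\|v\|_H\|w\|.$$

The resulting inequality does not involve $\tilde v$, so no measurable selection is needed. Insert it into (2.3) and use

$$rL\|v\|_H\|w\|\le\tfrac q2\big(r\|v\|_H^2+b\|w\|^2\big).\qquad\square$$

**Remark 4.1.**

1. By (4.1), $J''(\bar u)(v,v)\ge(1-q)r\|v\|_2^2$ for every feasible direction with $J'(\bar u)v=0$. Under the hypotheses of [12, Theorem 5.2], this extends by density to the critical cone. For $r>0$, the second-order sufficient condition of [12] then holds automatically.

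2. The norm $\|y-\bar y\|$ in Assumption 4.1 may be replaced by $\|y-\bar y\|_V$ if, in addition, $\|B(v,y)\|\le L\|v\|_H$ for reachable $y$. Indeed, (2.2) then gives $L\|w\|_{L^2(0,T;V)}\le\frac14\|v\|_2+C\|w\|_{\mathcal Y}$. Hence
$$J(u)-J(\bar u)\ge\tfrac b2\|w\|_{\mathcal Y}^2+\tfrac r4\|v\|_2^2-rC\|v\|_2\|w\|_{\mathcal Y},$$
and the right-hand side is positive definite for $0<r<b/(2C^2)$.

## 5. Multiplicity of Optimal Controls

We now turn to systems that lose coherence instantly.

**Definition 5.1.** Let $t_0\in[0,T)$ and $x\in R_{t_0}$, and put $\mathcal R_x=\{y\in\mathcal R:y(t_0)=x\}$. We call $(t_0,x)$ a *splitting point* if there are times $t>t_0$, arbitrarily close to $t_0$, at which two trajectories in $\mathcal R_x$ have incompatible values.

Apply Theorem 3.1 to the system restarted at such a point. It shows that the restrictions of $\mathcal R_x$ to $(t_0,t)$ form a nonconvex set for every $t\in(t_0,T]$. We will use this nonconvexity on $k$ different time scales to obtain $k+1$ optimal trajectories.

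### 5.1. A fixed point lemma

We need the following case of Maxwell's fixed point theorem [17]. *Let $\Theta$ be a nonempty compact convex subset of a Euclidean space. If $G$ maps $\Theta$ continuously to the space $\Theta^n/\mathfrak S_n$ of unordered $n$-tuples, then some $\theta\in\Theta$ is an entry of $G(\theta)$.*

For a ball of dimension at least two, this also follows from the Dold–Thom theorem [11]. Otherwise, normalizing the differences between $\theta$ and the entries of $G(\theta)$ would make the map $\theta\mapsto[\theta,\dots,\theta]$ of the boundary sphere null-homotopic, whereas it represents $n$ times a generator.

The next lemma is in the spirit of Lebesgue's covering theorem. For $k=1$ it is Brouwer's theorem.

**Lemma 5.1.** *Let $\Theta=\Theta_1\times\dots\times\Theta_k$ be a product of closed Euclidean balls centered at $0$. Let $\mathcal M$ assign to each $\theta\in\Theta$ a nonempty subset of $\Theta$, and let its graph be closed. Suppose that*

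$$\xi_j\ne\theta_j\qquad\text{for all }\theta\in\Theta,\ \xi\in\mathcal M(\theta),\ j=1,\dots,k.$$

*Then some set $\mathcal M(\theta)$ has at least $k+1$ elements.*

*Proof.* Suppose that all values have at most $k$ elements. By compactness, $|\xi_j-\theta_j|\ge\gamma>0$ on the graph. Put $\delta_j=4^{-j}\gamma$.

For $j=k,k-1,\dots,1$, we construct a relatively open set $W_j\subset\Theta$ and a continuous map $g_j:W_j\to\Theta_j^{\,j}/\mathfrak S_j$ such that $\theta_j$ is never an entry of $g_j(\theta)$. The set $W_j$ will contain the compact set

$$F_j=\Big\{\theta\notin\bigcup_{i>j}W_i:\ \mathcal M(\theta)\text{ contains $j$ points at mutual distances at least }\delta_j\Big\}.$$

**Step 1. Local configurations.** For $\theta\in F_j$, fix a set $X(\theta)$ of $j$ such points. Every point of $\mathcal M(\theta)$ is at distance less than $\delta_{j+1}$ from $X(\theta)$. For $j=k$ this holds by cardinality. For $j<k$, its failure would give $\theta\in F_{j+1}\subset W_{j+1}$.

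Since the graph is compact, there is $\eta(\theta)\in(0,\gamma/2)$ such that $\mathcal M(\theta')$ lies in the same open neighborhood of $X(\theta)$ whenever $|\theta'-\theta|<2\eta(\theta)$. Cover $F_j$ by finitely many relatively open balls $O_\nu$ with centers $\theta^\nu\in F_j$ and radii $\eta(\theta^\nu)$. Let $W_j$ be their union, and put $X_\nu=X(\theta^\nu)$.

**Step 2. Gluing.** If $O_\nu$ meets $O_{\nu'}$, the center of the smaller ball lies in the double of the larger one. Hence pairing points at distance less than $\delta_{j+1}$ is a bijection between $X_\nu$ and $X_{\nu'}$. These bijections are consistent on triple intersections, because $3\delta_{j+1}<\delta_j$.

Take a partition of unity $(\chi_\nu)$ on $W_j$ subordinate to $(O_\nu)$. On a fixed $O_{\nu_0}$, number the points $\xi_\nu^1,\dots,\xi_\nu^j$ of each relevant $X_\nu$ through the bijection with $X_{\nu_0}$. Form the $j$ points $\sum_\nu\chi_\nu(\theta)\xi_\nu^i\in\Theta$. They depend continuously on $\theta$, and their unordered tuple does not depend on $\nu_0$. Let $g_j(\theta)$ consist of their $\Theta_j$-components.

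The $i$-th point is within $\delta_{j+1}$ of $\xi_{\nu_0}^i\in\mathcal M(\theta^{\nu_0})$. Its $\Theta_j$-component therefore differs from $\theta_j$ by at least $\gamma-\delta_{j+1}-\gamma/2>0$.

**Step 3. Conclusion.** The sets $W_j$ cover $\Theta$, since $F_1$ is the complement of $\bigcup_{i>1}W_i$. Choose continuous functions $\psi_j:\Theta\to[0,1]$, with supports in $W_j$, such that $\max_j\psi_j=1$ everywhere. Extend $\psi_jg_j$ by the zero tuple.

Let $G(\theta)$ be the unordered tuple of the $k!$ points of $\Theta$ obtained by choosing, for each $j$, one entry of $\psi_j(\theta)g_j(\theta)$. The map $G$ is continuous, so some $\theta$ is an entry of $G(\theta)$. For an index $j$ with $\psi_j(\theta)=1$, the component $\theta_j$ is then an entry of $g_j(\theta)$. This is a contradiction. □

### 5.2. Localization near a reachable state

The next lemma lets a target steer all optimal trajectories close to a given reachable state. Its proof adapts the extremal aiming rule of Krasovskii and Subbotin [14].

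**Lemma 5.2.** *Let $t_0\in(0,T)$, $x\in R_{t_0}$, and $\varepsilon>0$. There exist $\zeta\in C_c^\infty(0,t_0;V)$ and $\tilde y\in\mathcal R$ such that $\langle\zeta,\tilde y-y\rangle_{\mathcal Y}\ge1$ for all $y\in\mathcal R$ with $\|y(t_0)-x\|\ge\varepsilon$.*

*Proof.* Let the state $y^*$ of a control $u^*$ pass through $(t_0,x)$. Put $\delta=t_0/n$ and $s_i=i\delta$. Let $S_i\subset C([0,s_i];Y)$ be the closed convex hull of the restrictions of $\mathcal R$. It is compact, and by Milman's theorem [19, Theorem 3.25] its extreme points are trajectories.

We construct extreme points $y^i$ of $S_i$, starting from $y^0=y_0$. Given $y^i$, let $\hat y$ be its continuation with the control $u^*$, and put $p=(y^*-\hat y)(s_{i+1})$. The elements of $S_{i+1}$ that extend $y^i$ form a closed face containing $\hat y$. On this face, $y\mapsto\langle p,y(s_{i+1})\rangle$ attains its maximum at an extreme point $y^{i+1}$, which is also extreme in $S_{i+1}$.

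The vector $p'=(y^{i+1}-\hat y)(s_{i+1})$ satisfies $\langle p,p'\rangle\ge0$. With $e_i=\|(y^*-y^i)(s_i)\|$, estimate (2.1) gives

$$e_{i+1}^2=\|p-p'\|^2\le\|p\|^2+\|p'\|^2\le e^{2\omega\delta}e_i^2+C\delta^2.$$

Hence $e_n^2\le C\delta$, and $e_n<\varepsilon$ for large $n$.

Let $F$ be the compact set of trajectories on $[0,t_0]$ with $\|y(t_0)-x\|\ge\varepsilon$. The point $y^n$ is extreme in $S_n$ and does not belong to $F$. By Milman's theorem, it does not belong to the compact set $\overline{\operatorname{conv}}\,F$. Separate the two strictly in $L^2(0,t_0;Y)$, approximate the separating function by a smooth one, and rescale. Any admissible continuation of $y^n$ serves as $\tilde y$. □

### 5.3. The multiplicity theorem

**Theorem 5.1.** *Let $r\ge0$ be arbitrary.*

1. *If the system is not coherent, some target has at least two optimal trajectories.*
2. *If the system has a splitting point, then for every $k\in\mathbb N$ there is a target $y_d\in C_c^\infty(0,T;V)$ with at least $k+1$ distinct optimal trajectories.*

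*Proof.* We prove (2). Part (1) is the same argument with $k=1$ and $(t_0,x)=(0,y_0)$.

**Step 1. Time scales.** We choose $T=t_1>t_2>\dots>t_{k+1}>t_0$ recursively. Given $t_j$, there are controls $u_j^\pm$ with states in $\mathcal R_x$ whose midpoint $z_j$ agrees on $(t_0,t_j)$ with no element of $\mathcal R_x$.

Since $\mathcal R_x$ is compact, there is an orthogonal projection $\pi_j$ of $\mathcal Y$ onto a finite-dimensional subspace of $C_c^\infty(t_0,t_j;V)$ such that

$$2d_j:=\operatorname{dist}(\pi_jz_j,\pi_j\mathcal R_x)>0.$$

For a control $u$, let $u^{j,\pm}$ equal $u$ on $(0,t_{j+1})$ and $u_j^\pm$ afterwards. Let $z_j^u$ be the midpoint of their states. By (2.1), we can take $t_{j+1}-t_0$ and $\varepsilon_j>0$ so small that $\|y_u(t_0)-x\|\le\varepsilon_j$ implies

$$\|\pi_j(z_j-y_u)\|_{\mathcal Y}\ge d_j,\qquad\|\pi_j(z_j^u-z_j)\|_{\mathcal Y}\le d_j/2. \tag{5.1}$$

For the first inequality, compare $y_u$ with the trajectory issued from $(t_0,x)$ under $u$. For the second, note that $u^{j,\pm}$ and $u_j^\pm$ differ after $t_0$ only on $(t_0,t_{j+1})$.

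**Step 2. A family of targets.** Take $\zeta$ from Lemma 5.2 with $\varepsilon=\min_j\varepsilon_j$, or $\zeta=0$ if $t_0=0$. Choose $\Lambda_1,\dots,\Lambda_k$ successively, and then $\Lambda_0$, such that

$$\tfrac12\Lambda_jd_j^2>C_0+4\rho^2\sum_{1\le i<j}\Lambda_i,\qquad\Lambda_0>C_0+4\rho^2\sum_{i=1}^k\Lambda_i. \tag{5.2}$$

Let $\Theta_j$ be the closed ball of radius $\rho$ in the range of $\pi_j$. For $\theta\in\Theta=\prod_j\Theta_j$, define

$$b\,y_d^\theta=\Lambda_0\zeta+\sum_{i=1}^k\Lambda_i(\pi_iz_i-\theta_i).$$

The contribution of the $i$-th summand to (2.5) varies by at most $4\rho^2\Lambda_i$ over $U_{\rm ad}$. By Lemma 5.2 and the choice of $\Lambda_0$, every optimal control for $y_d^\theta$ satisfies $\|y_u(t_0)-x\|<\varepsilon$, and hence (5.1).

Set

$$\mathcal M(\theta)=\{(\pi_1y_u,\dots,\pi_ky_u):u\text{ is optimal for }y_d^\theta\}\subset\Theta.$$

By Proposition 2.1 and weak lower semicontinuity, $\mathcal M$ has nonempty values and a closed graph.

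**Step 3. No component is fixed.** Suppose that $u$ is optimal for $y_d^\theta$ and that $\pi_jy_u=\theta_j$ for some $j$. We compare $u$ with $u^{j,\pm}$.

The three states agree on $[0,t_{j+1}]$, which contains the supports of $\zeta$ and of the summands with $i>j$. These terms therefore contribute equally to the three costs. With $e=\pi_j(z_j-y_u)$, the $j$-th summand is $\Lambda_je$, and (5.1) gives

$$\langle e,z_j^u-y_u\rangle_{\mathcal Y}\ge\|e\|_{\mathcal Y}\big(\|e\|_{\mathcal Y}-d_j/2\big)\ge d_j^2/2.$$

Consequently, by (2.5) and (5.2),

$$\tfrac12\big(J(u^{j,+})+J(u^{j,-})\big)-J(u)\le C_0+4\rho^2\sum_{1\le i<j}\Lambda_i-\tfrac12\Lambda_jd_j^2<0.$$

This contradicts optimality. Lemma 5.1 now provides $\theta$ for which $\mathcal M(\theta)$ has at least $k+1$ elements. □

**Remark 5.1.**

1. The proof uses only that $J_0$ is bounded and weakly lower semicontinuous on $U_{\rm ad}$. Theorem 5.1 therefore persists when a sparsity term, or any other term with these properties, is added to the cost.

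2. Let $K=[m,M]\subset\mathbb R$ with $m<M$, and let $B(u,y)=u\,\mathsf By$. If $\mathsf By_0$ and $\mathsf B^2y_0$ are linearly independent, then $(0,y_0)$ is a splitting point. Indeed, the states of the constant controls satisfy $(y_M(t)-y_m(t))/t\to(M-m)\mathsf By_0$ as $t\downarrow0$. Hence $\mathsf By_M(t)$ and $\mathsf By_m(t)$ are independent for small $t>0$. The left side of (1.2) is then a parallelogram, while the right side is a segment.

## 6. Systems with Finitely Many Controls

In this section, $E=\operatorname{span}(K-K)$ has finite dimension. Call a linear map $D:E\to E$ a *weight* if

$$\kappa+D(\kappa'-\kappa)\in K\qquad\text{for all }\kappa,\kappa'\in K.$$

The following description comes from the theory of centralizers of Banach spaces [5]. We include its proof.

**Lemma 6.1.** *There is a decomposition $E=E_1\oplus\dots\oplus E_l$, with projections $P_i$, such that the weights are exactly the maps $\sum_i\vartheta_iP_i$ with $\vartheta_i\in[0,1]$.*

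*Proof.* Give $E$ the norm with unit ball $K-K$. If $D$ is a weight and $v,v'\in K-K$, then $Dv+(I-D)v'\in K-K$. Hence $\|D^*e\|+\|(I-D)^*e\|\le\|e\|$ for $e\in E^*$. Every extreme point of the dual ball is therefore an eigenvector of $D^*$, with eigenvalue in $[0,1]$. These points span $E^*$, so the weights are simultaneously diagonalizable. Let $E_i$ be their joint eigenspaces.

The weights form a closed set that contains $\vartheta I$ for $\vartheta\in[0,1]$. With $D,D_1,D_2$, it contains $DD_1+(I-D)D_2$. By de Casteljau's recursion, it contains the value at $D$ of every Bernstein polynomial of a continuous function from $[0,1]$ to $[0,1]$. Hence it contains the spectral projections of $D$. It then contains their products $P_i$, and finally all the sums in the statement. □

Equivalently, this is the finest decomposition of $K$ into a direct product. For a box, the $E_i$ are the coordinate axes. For a Euclidean ball, $l=1$.

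**Theorem 6.1.** *Let $f=0$ and $\dim E<\infty$. Suppose that $v\mapsto B(v,y)$ is injective on $E$ for all $y\in R_t$ and $t\in[0,T]$. Consider the condition*

$$B(\cdot,y')|_{E_i}\text{ is a positive multiple of }B(\cdot,y)|_{E_i}\qquad\text{for all }i,\ t\in[0,T],\ y,y'\in R_t. \tag{6.1}$$

1. *If* (6.1) *holds, there is $r_0>0$ such that, for $0\le r<r_0$, every target has exactly one stationary control, which is the global minimizer.*
2. *If* (6.1) *fails, then for every $r\ge0$ and every $N$, some target has at least $N$ optimal controls.*

*Proof.* Assume (6.1), and write $B(\cdot,y)=\lambda_iB(\cdot,\bar y)$ on $E_i$. For $v=\kappa-\bar\kappa$, put $\tilde v=\sum_i\lambda_iP_iv$. By Lemma 6.1, $\tilde v\in\mathbb R_+(K-\bar\kappa)$. We have $B(\tilde v,\bar y)=B(v,y)$, and thus

$$B(\tilde v-v,\bar y)=B(v,y-\bar y).$$

The maps $B(\cdot,\bar y)|_E$ are uniformly bounded below, since $\bigcup_tR_t$ is compact. Hence $\|\tilde v-v\|_H\le C\|v\|_H\|y-\bar y\|$, and Theorem 4.1 applies. For $r=0$, injectivity shows that the optimal trajectory determines the control.

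For (2), by Theorem 5.1 it suffices to prove (6.1) when $(0,y_0)$ is not a splitting point. The system is then coherent on some interval $[0,\tau)$.

Let $t<\tau$ and $y,y'\in R_t$. By Theorem 3.1, $R_t$ is convex, so $B(\cdot,y+y')$ is injective on $E$. By (1.2), for $\kappa,\kappa'\in K$ there is $\kappa''\in K$ with

$$B(\kappa'-\kappa,y')=B(\kappa''-\kappa,y+y').$$

Therefore $B(Dv,y+y')=B(v,y')$ defines a weight $D$. By Lemma 6.1, the operators $B(\cdot,y)|_{E_i}$ and $B(\cdot,y')|_{E_i}$ are linearly dependent.

Now let $t\le T$, and take two piecewise constant controls on $(0,t)$. Compress time by a factor $s\in(0,1]$. The resulting states in $R_{st}$ have the form

$$e^{s\tau_nA_n}\cdots e^{s\tau_1A_1}y_0,\qquad A_j=A+B(\kappa_j,\cdot).$$

These semigroups are analytic, so the states are real analytic in $s>0$. The Gram determinant of the two corresponding operators on $E_i$, for the Hilbert–Schmidt product, vanishes for small $s$. It therefore vanishes at $s=1$. By density, linear dependence holds for all pairs in $R_t$.

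Along two fixed trajectories, the factor of proportionality is continuous in $t$, never vanishes, and equals $1$ at $t=0$. It is therefore positive. □

## 7. Application to a Coupled Reaction–Diffusion System

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected Lipschitz domain, and let $Q=(0,T)\times\Omega$. For $c\ge0$, consider

$$\begin{cases}\dot y_1-\Delta y_1=cy_2&\text{in }Q,\\ \dot y_2-\Delta y_2=cy_1+uy_2&\text{in }Q,\\ \partial_\nu y_1=\partial_\nu y_2=0&\text{on }(0,T)\times\partial\Omega,\\ y(0)=(y_{1,0},y_{2,0})\in L^2(\Omega)^2,\end{cases} \tag{7.1}$$

with $m\le u\le M$ and $m<M$. For $c=1$, this is the model of [12, Section 6]. For $c=0$, the second equation is the bilinear heat equation.

### 7.1. Abstract formulation

Take $V=H^1(\Omega)^2$, $Y=L^2(\Omega)^2$, $U=L^\infty(\Omega)$, $H=L^2(\Omega)$, and $B(u,y)=(0,uy_2)$. Assumption 2.1 follows from dominated convergence. With $u^0=(m+M)/2$ and $\mu=(M-m)/2$,

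$$h(y,p)=\int_\Omega\big(u^0y_2p_2+\mu|y_2p_2|\big)\,dx.$$

Hence two states are compatible if and only if $y_2y_2'\ge0$ a.e. A function *changes sign* if its positive and negative parts are both nonzero. This is an open condition in $L^2(\Omega)$.

We use three standard facts.

- By interior parabolic estimates [15], the states are uniformly Hölder continuous on compact subsets of $Q$. Hence $u\mapsto y_u$ is continuous from the weak topology of $U_{\rm ad}$ to that of locally uniform convergence.
- By backward uniqueness [4], a solution of (7.1) that vanishes at some time has $y_0=0$. For $c=0$, the same holds for $y_2$ alone.
- For the constant control $u^0$, the solution operator is $e^{t\Delta}e^{t\mathsf C}$, where $\mathsf C=\left(\begin{smallmatrix}0&c\\c&u^0\end{smallmatrix}\right)$. The matrix $e^{t\mathsf C}$ has nonnegative entries and a positive diagonal.

### 7.2. One optimal trajectory or arbitrarily many

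**Lemma 7.1.** *Suppose that $y\in\mathcal R$ and that $y_2(t_0)$ changes sign, where $t_0<T$. For every $s>t_0$ close to $t_0$, there are $x_s\in\Omega$ and trajectories $y^\pm$, equal to $y$ on $[0,t_0]$, such that $\pm y_2^\pm(s,x_s)>0$. In particular, $(t_0,y(t_0))$ is a splitting point.*

*Proof.* Continue $y$ after $t_0$ with the control $u^0$. For $s$ close to $t_0$, the continuous function $y_2(s)$ changes sign, so it vanishes at some $x_s\in\Omega$.

Put $s'=(t_0+s)/2$. Perturb the control by $\pm\varepsilon v$, where $v=\operatorname{sign}y_2$ on $(t_0,s')\times\Omega$ and $v=0$ elsewhere. The linearized state $z$ has the source $(0,|y_2|)$ on $(t_0,s')$. Hence $z(s')\ge0$ and $z_2(s')\ne0$.

For these controls, the value $y_2(s,x_s)$ is a fixed bounded linear functional of the state at time $s'$. By the strong maximum principle, this functional is positive at $z(s')$. It suffices to take $\varepsilon$ small. By continuity, $y_2^+(s)y_2^-(s)<0$ near $x_s$. □

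**Theorem 7.1.** *For every initial state and every horizon, exactly one of the following holds.*

1. *No function $y_2(t)$, with $y\in\mathcal R$ and $0\le t<T$, changes sign. Then $\mathcal R$ is convex, and for $r=0$ every target has exactly one optimal trajectory.*
2. *Some such function changes sign. Then, for every $r\ge0$ and every $N$, some target has at least $N$ optimal trajectories.*

*Proof.* Case (2) follows from Lemma 7.1 and Theorem 5.1. In case (1), we prove coherence.

If coherence fails at a time $t$, there are two controls for which $\int_\Omega y_2(t)\,dx$ has opposite signs. After a small perturbation, both take values in a compact subinterval of $(m,M)$ and equal $u^0$ on some interval $(t-\tau,t)$. For a convex combination $u$ of them, the integral vanishes. Since $y_2(t)$ does not change sign, $y_2(t)=0$.

There is $s\in(t-\tau,t)$ with $y_2(s)\ne0$. Otherwise $cy_1$ would also vanish on this interval, and backward uniqueness would give $y_2\equiv0$ for every control.

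Choose $\chi\in L^\infty(\Omega)$ such that $\chi y_2(s)$ is nonzero with mean zero. For the direction $v=\eta^{-1}1_{(s,s+\eta)}\chi$, the linearized state satisfies

$$z_2(t)\longrightarrow\big(e^{(t-s)\mathsf C}\big)_{22}\,e^{(t-s)\Delta}\big(\chi y_2(s)\big)\qquad\text{as }\eta\downarrow0.$$

The limit is nonzero with mean zero, so $z_2(t)$ changes sign for small $\eta$. For small $\varepsilon$, the control $u+\varepsilon v$ is admissible, and its second component at time $t$ is $\varepsilon z_2(t)+o(\varepsilon)$. This function changes sign, which is a contradiction. □

For $c=0$, the maximum principle shows that case (2) occurs exactly when $y_{2,0}$ changes sign.

### 7.3. Nonnegative populations

**Theorem 7.2.** *Let $y_{1,0},y_{2,0}\ge0$. For $r=0$ and every target, each stationary control is globally optimal. Suppose in addition that $y_{2,0}\ge\beta$ for a constant $\beta>0$, and that*

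$$0<r<\frac{b\,\beta^2e^{2\min(m,0)T}}{\max(m^2,M^2)}. \tag{7.2}$$

*Then every target has exactly one stationary control. It is the global minimizer and satisfies* (4.1).

*Proof.* The system is cooperative, so it obeys the comparison principle, and all states are nonnegative. For any two controls, $e^{(M-m)t}y_{\bar u}$ is a supersolution of the system with control $u$. Hence

$$e^{-(M-m)T}\bar y_2\le y_2\le e^{(M-m)T}\bar y_2\qquad\text{for all }y,\bar y\in R_t.$$

Put $\tilde v=(y_2/\bar y_2)v$, with the ratio set to $1$ where both functions vanish. The ratio is nonnegative and bounded, so $\tilde v\in\mathbb R_+(K-\bar\kappa)$. This proves Assumption 4.1(1).

If $y_{2,0}\ge\beta$, comparison gives $\bar y_2(t)\ge\beta e^{mt}$. Since $\tilde v-v=v(y_2-\bar y_2)/\bar y_2$, Assumption 4.1(2) holds with

$$L=\max(|m|,|M|)\,\beta^{-1}e^{-\min(m,0)T}.$$

Theorem 4.1 completes the proof. □

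**Remark 7.1.**

1. Some restriction on $r$ is necessary. Let $c=0$, $a>0$, and $y_{2,0}=1$, and suppose that a constant $\bar u\in(m,M)$ satisfies $\bar uT>1$. Take $y_d=\bar y$, and choose $y_T$ so that $\bar\phi=(0,-r\bar ue^{-\bar ut})$. Then $\bar u$ is stationary. By (2.3), $J''(\bar u)(1,1)=C+r|\Omega|T(1-\bar uT)$, with $C$ independent of $r$. This is negative for large $r$.

2. Uniqueness for small $r>0$, uniformly in the target, also holds for Dirichlet conditions on a smooth domain, provided that $y_0$ is bounded and nonnegative and $y_{2,0}\ge\beta\operatorname{dist}(\cdot,\partial\Omega)$. The states are then uniformly bounded. Comparison with the first eigenfunction gives $\bar y_2\ge\beta'\operatorname{dist}(\cdot,\partial\Omega)$ for some $\beta'>0$. Hardy's inequality then verifies the hypotheses of Remark 4.1(2).

### 7.4. Local minimizers for sign-changing data

A perturbation of the target can break a tie between optimal controls. The next result shows that many local minimizers occur on open sets of targets.

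**Theorem 7.3.** *Let $y_{2,0}$ change sign, and let $r\ge0$ and $k\in\mathbb N$. For all targets in some nonempty open subset of $\mathcal Y$, problem* (P) *has at least $2^k$ local minimizers in the sense of $L^2(Q)$, with distinct states.*

*Proof.* Put $t_1=T$. Given $t_j$, Lemma 7.1 provides a point $p_j\in(0,t_j)\times\Omega$, a number $d_j>0$, and controls $u_j^\pm$ whose states satisfy $\pm y_2(p_j)\ge2d_j$. Choose $t_{j+1}>0$ and an open neighborhood $Q_j\Subset(t_{j+1},t_j)\times\Omega$ of $p_j$ so small that:

- for every control, the oscillation of $y_2$ on $Q_j$ is at most $d_j/2$;
- $\pm y_2\ge d_j$ on $Q_j$ whenever $u=u_j^\pm$ on $((t_{j+1},t_j)\times\Omega)\setminus Q_j$.

This is possible by causality and the continuity properties in Section 7.1. Redefine $u_j^+=M$ and $u_j^-=m$ on $Q_j$.

Take $0\le\psi_j\in C_c^\infty(Q_j)$ with integral $1$. By (7.1),

$$\ell_j(u):=\int_Q\psi_j(u-u^0)y_2\,dx\,dt=\langle\zeta_j,y_u\rangle_{\mathcal Y},\qquad\zeta_j=(-c\psi_j,\,-\dot\psi_j-\Delta\psi_j-u^0\psi_j).$$

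We have $\ell_j(u)\ge\mu d_j$ if $u$ equals $u_j^+$ or $u_j^-$ on $(t_{j+1},t_j)$. We have $\ell_j(u)\le\mu d_j/2$ if $y_2(p_j)=0$. Choose the numbers $\Lambda_j$ successively so that

$$\tfrac12\Lambda_j\mu d_j>C_0+2\rho+2\rho\sum_{i<j}\Lambda_i\|\zeta_i\|_{\mathcal Y},$$

and let $\|by_d-\sum_j\Lambda_j\zeta_j\|_{\mathcal Y}<1$.

For $\sigma\in\{+,-\}^k$, minimize $J$ over the nonempty weakly compact set of controls with $\sigma_jy_2(p_j)\ge0$ for all $j$. Suppose that a minimizer has $y_2(p_j)=0$ for some $j$. Replace it by $u_i^{\sigma_i}$ on $(t_{i+1},t_i)$ for every $i\le j$. The new control remains in the set. The values $\ell_i$ with $i>j$ are unchanged, and $\ell_j$ increases by at least $\mu d_j/2$. By (2.5), the cost decreases, which is impossible.

All the sign constraints are therefore strict, and the minimizer is a local minimizer of (P). Different vectors $\sigma$ give different states. □

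## 8. Conclusion

For bilinear tracking problems with full observation, the additivity condition (1.2) decides whether the unregularized problem has a unique optimal trajectory for every target. Its quantitative form makes the first-order condition globally sufficient for small Tikhonov weights. Its instantaneous failure produces arbitrarily many optimal trajectories for every weight. In the population model, the two behaviors are separated by the sign of the controlled component.

Three questions remain open. The positive results include the time-independent targets of [12], but the multiplicity results use large time-dependent ones, and we do not know whether stationary targets suffice. Observation at the final time alone, that is, $b=0$, is not covered. Finally, for a general incoherent system without splitting points, we obtain two optimal trajectories but do not determine their maximal number.
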